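# A short ergodicity proof for the flip-the-state transition operator

Claude

*Autonomous unpublished manuscript*

**Abstract** The flip-the-state operator is a Metropolis-type alternative to Gibbs sampling in restricted Boltzmann machines (RBMs). Brügge, Fischer and Igel proved that its Markov chain is irreducible and aperiodic even though the variables are visited in a fixed order. We give a proof of two short paragraphs. It rests on one observation: the set of states that the chain can occupy gains stationary probability in every sweep, until it is the whole state space. This yields irreducibility and aperiodicity together, with no path constructions, graph theory or spectral theory. The proof holds for all RBM parameters and, unchanged, for every strictly positive distribution of binary variables.

**Keywords** Restricted Boltzmann machine · Markov chain Monte Carlo · Metropolis algorithm · Fixed-order updates · Ergodicity

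## 1 Introduction

Restricted Boltzmann machines (RBMs, Smolensky 1986; Hinton 2002) are usually trained and sampled with Markov chains that sweep through the variables in a fixed order. Under Gibbs sampling, one sweep can lead from any state to any other, so ergodicity is immediate. The *flip-the-state* operator of Brügge et al. (2013) changes variables more often, with the aim of mixing faster. As a consequence, some moves are forced: a variable that has its less probable value must flip. A sweep may therefore be unable to change one variable and leave the others alone, and it is not obvious that all states communicate. The main theorem of Brügge et al. (2013, Theorems 1 and 2) is that the chain is nevertheless irreducible and aperiodic. The same authors later extended it to all strictly positive binary distributions (Brügge et al. 2021).

In this paper, we give a simpler proof of both results. We follow the set of all states in which the chain can be, and we weigh this set by the target distribution. An update removes a state from the set only by forcing it to flip, and then a more probable state takes its place. Forced moves, which obstruct the construction of paths, thus count as progress.

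Section 2 fixes the notation. Section 3 recalls the operator, reviews the earlier proofs, and presents the new one. Section 4 discusses what the argument depends on, and Sect. 5 concludes.

## 2 Background

An RBM with $m$ visible and $n$ hidden binary variables has the distribution $p(\mathbf v,\mathbf h)\propto e^{-\mathcal E(\mathbf v,\mathbf h)}$, where

$$\mathcal E(\mathbf v,\mathbf h)=-\sum_{i,j}w_{ij}h_iv_j-\sum_j b_jv_j-\sum_i c_ih_i$$

and the weights and biases are arbitrary real numbers. We put $d=m+n$ and collect the variables, hidden ones first, in a vector $\mathbf x\in\Omega=\{0,1\}^d$. We need only that $p(\mathbf x)>0$ for all $\mathbf x$, so from now on $p$ may be any distribution on $\Omega$ with this property. The *mass* of a set $S\subseteq\Omega$ is $p(S)=\sum_{\mathbf x\in S}p(\mathbf x)$. By $f_i(\mathbf x)$ we denote the state $\mathbf x$ with its $i$th variable flipped.

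A Markov chain on $\Omega$ with transition matrix $\mathbf A$ is *irreducible* if for all $\mathbf x,\mathbf y$ there is a $k\ge1$ with $A^k(\mathbf x,\mathbf y)>0$. It is *aperiodic* if for every $\mathbf x$ the integers $k\ge 1$ with $A^k(\mathbf x,\mathbf x)>0$ have greatest common divisor one. If both properties hold and $p$ is invariant under $\mathbf A$, then $A^k(\mathbf x,\mathbf y)\to p(\mathbf y)$ for all $\mathbf x,\mathbf y$ (see, e.g., Brémaud 1999). This convergence theorem is not used in the proofs of irreducibility and aperiodicity.

## 3 The flip-the-state transition operator

**Definition 1** (Brügge et al. 2013, 2021) For $i=1,\dots,d$, the basic operator $\mathbf T_i$ moves from $\mathbf x$ to $f_i(\mathbf x)$ with probability

$$T_i\big(\mathbf x,f_i(\mathbf x)\big)=\begin{cases}1, & \text{if } p(f_i(\mathbf x))>p(\mathbf x)\\[2pt] \tfrac12, & \text{if } p(f_i(\mathbf x))=p(\mathbf x)\\[2pt] p(f_i(\mathbf x))/p(\mathbf x), & \text{if } p(f_i(\mathbf x))<p(\mathbf x)\end{cases}\tag{1}$$

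and stays at $\mathbf x$ with the remaining probability. The flip-the-state operator is the sweep $\mathbf T=\mathbf T_1\mathbf T_2\cdots\mathbf T_d$.

In an RBM, $p(f_i(\mathbf x))/p(\mathbf x)$ is the ratio of the conditional probabilities of the flipped and the current value, given the other layer. Hence $\mathbf T$ is the operator $\mathbf T_h\mathbf T_v$ of Brügge et al. (2013, Definition 1). Any other fixed order is obtained by renumbering the variables.

### 3.1 Related work

The proof by Brügge et al. (2013) relies on the two layers of an RBM. It considers the states that cannot be improved by changing a single layer, with ties broken by an auxiliary order. Three path constructions show that the chain can reach this set, can get from it to any state, and can move between its elements. Aperiodicity is then obtained from a self-loop.

For general binary distributions, Brügge et al. (2021) associate a directed graph with a supposed closed set of states, such that $p$ increases strictly along every edge. An induction on the size of the set shows that in-degrees equal out-degrees, which produces a cycle and hence a contradiction. Properties (a) and (b) below are also the starting point of that proof.

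A third route goes through operator norms. Kwon et al. (2026) and Kwon (2026, Theorem 1.2) bound the spectral gap of a fixed-order scan from below in terms of that of a random scan. They assume reversible local updates whose distance from the corresponding Gibbs updates, as operators on $L^2(p)$, is less than one. After computing the eigenvalues of the $\mathbf T_i$ and checking that the random scan has a gap, one can apply their results to $\mathbf T$. The qualitative principle behind this route is that each factor either fixes a vector or strictly reduces its norm. It is familiar from products of projections and paracontractions (Halperin 1962; Elsner et al. 1990).

Our Lemma 1 is a counterpart of this principle for sets, which needs neither reversibility nor eigenvalues, norms or limits. Two further ingredients are classical. Showing that a matrix product is positive by letting the support of a vector grow is a standard technique for nonnegative matrices (e.g., Lewin 1971), where the support is measured by its cardinality. Measuring a changing set by its stationary mass is common in the study of mixing times (e.g., Morris and Peres 2005). Our contribution is to observe that this mass increases strictly under $\mathbf T$. We are not aware of an earlier proof of the theorem along these lines.

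### 3.2 Properties of the transition operator

Invariance follows from the usual detailed balance calculation. For $\mathbf y=f_i(\mathbf x)$, the product $p(\mathbf x)T_i(\mathbf x,\mathbf y)$ equals $\min\{p(\mathbf x),p(\mathbf y)\}$, halved in case of a tie. This is symmetric in $\mathbf x$ and $\mathbf y$, so $p$ is invariant under each $\mathbf T_i$ and hence under $\mathbf T$.

For irreducibility and aperiodicity, we read off two facts from (1):

**(a)** Flipping is always possible: $T_i(\mathbf x,f_i(\mathbf x))>0$.

**(b)** Staying is possible unless the flip increases the probability: $T_i(\mathbf x,\mathbf x)>0$ or $p(f_i(\mathbf x))>p(\mathbf x)$.

For a set $S\subseteq\Omega$ and a transition matrix $\mathbf A$, let

$$S\mathbf A=\{\mathbf y\in\Omega \mid A(\mathbf x,\mathbf y)>0\text{ for some }\mathbf x\in S\}$$

be the set of states reachable from $S$ in exactly one step of $\mathbf A$. Because matrix entries are nonnegative, $S(\mathbf A\mathbf B)=(S\mathbf A)\mathbf B$.

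**Lemma 1** *Let $S\subseteq\Omega$ and $1\le i\le d$. If $f_i(S)=S$, then $S\mathbf T_i=S$. Otherwise, $p(S\mathbf T_i)>p(S)$.*

*Proof* The pairs $\{\mathbf x,f_i(\mathbf x)\}$ partition $\Omega$, and $\mathbf T_i$ never leaves a pair, so we compare $S$ and $S\mathbf T_i$ pair by pair. If $S$ contains neither state of a pair, the same is true of $S\mathbf T_i$. If $S$ contains both, so does $S\mathbf T_i$, by (a). If $S$ contains only one, say $\mathbf x$, then $S\mathbf T_i$ contains $f_i(\mathbf x)$ by (a). By (b), either it contains $\mathbf x$ as well or $p(f_i(\mathbf x))>p(\mathbf x)$. In both cases the mass within the pair increases strictly. A pair of this last kind exists exactly when $f_i(S)\ne S$. □

This already gives the main result.

**Theorem 1** *The chain with transition matrix $\mathbf T$ is irreducible. More strongly, for all $\mathbf x,\mathbf y\in\Omega$,*

$$T^k(\mathbf x,\mathbf y)>0\quad\text{for all sufficiently large }k.\tag{2}$$

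*Proof* Let $S$ be a nonempty proper subset of $\Omega$. Any two states are connected by a sequence of flips, so there is a smallest $i$ with $f_i(S)\ne S$. By Lemma 1, the updates $\mathbf T_1,\dots,\mathbf T_{i-1}$ leave $S$ unchanged, $\mathbf T_i$ strictly increases its mass, and no later update decreases the mass. Thus

$$p(S\mathbf T)>p(S).\tag{3}$$

The nonempty sets $\{\mathbf x\},\{\mathbf x\}\mathbf T,\{\mathbf x\}\mathbf T^2,\dots$ therefore have strictly increasing masses until one of them equals $\Omega$. This must happen, because $\Omega$ has only finitely many subsets. Since $\Omega\mathbf T=\Omega$ by Lemma 1, all later sets equal $\Omega$ too, which is (2). □

**Theorem 2** *The chain with transition matrix $\mathbf T$ is aperiodic.*

*Proof* By (2), the possible return times to any state include two consecutive integers. □

As $p$ is invariant, the convergence theorem quoted in Sect. 2 now shows that the chain converges to $p$ from every initial state.

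## 4 Discussion

It matters that sets are weighed rather than counted. Consider an RBM with zero weights and positive biases, started with all variables equal to zero. Every flip in the first sweep is forced, so $\{(0,\dots,0)\}\mathbf T=\{(1,\dots,1)\}$. The new set neither contains the old one nor has more elements, but it has greater mass.

The proof also shows where the rule for ties is needed. The ordinary Metropolis rule flips with probability one at a tie. Then (b) fails, and a state can be exchanged for another without any gain in mass. For uniform $p$, every sweep then flips all variables, so the chain has period two and is reducible for $d\ge2$.

Finally, the proofs of Lemma 1 and Theorems 1 and 2 use only that $\mathbf T_i$ changes at most the $i$th variable and satisfies (a) and (b). They therefore remain valid if the $\frac12$ in (1) is replaced by any number in $(0,1)$. They also cover the mixtures $\alpha\mathbf T_i+(1-\alpha)\mathbf G_i$, $\alpha\in[0,1]$, with the Gibbs updates $\mathbf G_i$, which were suggested by Brügge et al. (2013, Sect. 5.2). Like the proofs of Brügge et al. (2013, 2021), ours is qualitative and gives no useful bound on the mixing time.

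## 5 Conclusions

A sweep of the flip-the-state operator strictly increases the stationary mass of every nonempty proper set of states. This can be checked two states at a time, and it implies that all sufficiently high powers of the transition matrix are positive. The ergodicity theorem for RBMs and its extension to all strictly positive binary distributions both follow from this one inequality.
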